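\documentclass[letterpaper,12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Tow}{\operatorname{Tow}}
\newcommand{\eps}{\varepsilon}

\title{Cake-Cutting Without Real-Valued Answers:\\
From Bounded Robertson--Webb Protocols to Branch Choice Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Robertson--Webb (RW) model of cake-cutting, a referee receives exact real values from $n$ agents and may compute with them freely. Goldberg and Iaru introduced \emph{branch choice} (BC) protocols, in which agents only cut pieces and choose among finitely many branches, and asked which protocols from the literature fit this model.

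We show that the two models support the same fairness guarantees. If each agent's goal is a closed condition on her own values for the bundles, then a deterministic RW protocol with $q$ cuts can meet the goals for all strictly positive valuations if and only if some BC protocol with $q$ cuts lets each agent guarantee her goal, whatever the others do. The BC tree has size at most a tower of exponentials, and we construct goals for which a tower is necessary. For envy-freeness we avoid this cost. We give a BC protocol that allocates the whole cake and lets every agent guarantee zero envy, using $O(n^5\log^2 n)$ cuts and $O(n^5\log^3 n)$ binary choices. Its referee is an ordinary deterministic polynomial-time algorithm.
\end{abstract}

\section{Introduction}

In the cake-cutting problem, $n$ agents with different additive preferences share a divisible resource. A division is \emph{envy-free} if everybody likes her own share at least as much as any other. Whether a protocol can deliver this, or any other kind of fairness, depends on what a protocol is allowed to do.

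There are two traditions. In the Robertson--Webb (RW) model \cite{RW,WS}, a referee asks for exact values and for cuts of prescribed value, and performs arbitrary calculations on the real numbers she receives. Classical procedures such as cut-and-choose are instead games: the rules say who cuts and who chooses, nobody reports a number, and a player who follows the right strategy is protected against everyone else. Br\^anzei et al.\ \cite{BCKP} formalised such games as \emph{generalised cut and choose} (GCC) protocols. Goldberg and Iaru \cite{GI} reduced them to a minimal form, \emph{branch choice} (BC) protocols. They translated three classical procedures into this form, asked about others, and conjectured that the bounded envy-free protocol of Aziz and Mackenzie \cite{AM} can be translated too.

Behind this lies a general question: what does a referee gain from seeing real numbers? The question is sharpest for exact fairness. Two valuations may differ by an arbitrarily small amount that still matters, so the answers cannot simply be rounded. We prove three results.

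First, real numbers do not change what is achievable. For any closed goals that the agents state in terms of their own values, a deterministic RW protocol with $q$ cuts can be replaced by a BC protocol with $q$ cuts in which each agent can guarantee her goal (Theorem~\ref{thm:equiv}). Conversely, such a BC protocol yields an RW protocol for strictly positive valuations. In particular, the conjecture above holds up to the strong envy equivalence used in \cite{GI}.

Second, real numbers can change the cost by a non-elementary amount. For all large $n$ there are goals that an RW referee meets with fewer than $2n$ queries, but for which the size of every BC protocol is at least a tower of twos of height $n-6$ (Theorem~\ref{thm:tower}). These goals are artificial, but they show that the height of the tower in our conversion is optimal up to a constant factor.

Third, there is no such cost for envy-freeness. We construct an exactly envy-free BC protocol with polynomially many cuts and yes/no choices, whose next instruction is computable in polynomial time (Theorem~\ref{thm:ef}). By the second result, this cannot come from a simulation that works for all goals, so we design a new protocol. Its main step carves out a new residue whose size matches the agents' remaining disagreement, however small that is. Relative to this residue, $O(\log n)$ bits of precision are enough to make progress.

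\subsection{Related Work}

Br\^anzei et al.\ \cite{BCKP} argue by examples that GCC protocols capture bounded discrete algorithms, but call the GCC and RW models incomparable, since a protocol in one need not have a direct implementation in the other. We follow \cite{GI} in comparing guarantees instead of implementations. Br\^anzei and Nisan \cite{BN} simulate RW protocols with finitely many bits at the price of an additive error in fairness. Our simulations have no error.

Brams and Taylor \cite{BT} gave a finite envy-free protocol, and Aziz and Mackenzie \cite{AM} a bounded one. In 2026, Ye and Bai \cite{YB} obtained a single-exponential query bound, and Psomas \cite{Ps} gave an elementary bounded protocol. Mackenzie and Suzuki \cite{MS} gave a randomised protocol with polynomially many expected queries and exact real operations. Aziz \cite{Az} gave a deterministic protocol with $O(n^6\log n)$ queries; the bound stated there for the direct implementation of its trimming routine is $n!\,n^{O(1)}$ exact operations. Both of these last protocols compute with real-valued answers. To our knowledge, no exactly envy-free protocol with polynomially many cuts and polynomially many bits of further communication was known.

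We borrow several ideas. The types in Theorem~\ref{thm:equiv} are in the style of the Feferman--Vaught composition method \cite{FV}. Nested sets, used in Theorem~\ref{thm:tower}, are a familiar source of non-elementary bounds in logic \cite{DGKS}. Lemma~\ref{lem:script} uses the rectangle property of communication protocols \cite{KN}. Our envy-free protocol measures progress by domination \cite{BT,AM}, attached to bundles as in \cite{Az}, and creates advantages by permuting pieces, as do \cite{AM,YB,Ps,Az}. It uses cake to pay the subsidies of Halpern and Shah \cite{HS}, as does \cite{MS}. Its approximate halving routine is that of Alon and Graur \cite{AG} with the weighted medians of \cite{Az}, run at finite precision. The main new ingredient is Lemma~\ref{lem:rescale}, which removes the need ever to compute an exactly envy-free partial allocation.

\section{Background}

\subsection{Setting}

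The cake is $[0,1]$ and there are $n\ge2$ agents. Agent $i$ has a private \emph{valuation} $V_i$, a non-atomic probability measure on the cake. It is \emph{hungry} (strictly positive) if every interval of positive length has positive value. An \emph{allocation} $(X_1,\dots,X_n)$ partitions the whole cake into finite unions of intervals, called \emph{bundles}. We ignore endpoints.

At any moment, the cuts made so far divide the cake into \emph{pieces}, numbered from left to right. A \emph{region} is a union of pieces. An agent's \emph{value vector} $v$ lists her values for the pieces, and is \emph{positive} if all its entries are. For $\theta\in[0,1]$, the \emph{split} $v[j,\theta]$ is obtained by replacing the entry $v_j$ with the two entries $\theta v_j,(1-\theta)v_j$. The split is \emph{proper} if $0<\theta<1$.

The \emph{range} of a finite list of numbers is its maximum minus its minimum. Logarithms are binary, $\Tow(0)=1$, and $\Tow(k+1)=2^{\Tow(k)}$.

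\subsection{Models of Cake-Cutting Protocols}

In an \emph{RW protocol}, the referee may ask agent $i$ for $V_i([x,y])$, or for a cut $z$ with $V_i([x,z])=\alpha$. She may also place a cut herself. The points $x,y$ and the endpoints of the output must be $0$, $1$ or earlier cuts. Our RW protocols are deterministic, but each step may be an arbitrary function of the previous answers.

A \emph{BC protocol} \cite{GI} is a finite rooted tree with three kinds of nodes:
\begin{itemize}
\item \emph{cut} nodes, which have one child. A specified agent cuts a specified piece anywhere she likes. Cutting at an endpoint creates an empty piece.
\item \emph{choose} nodes, at which a specified agent selects a child.
\item \emph{leaves}, which assign every piece to an agent.
\end{itemize}
The acting agent \emph{controls} the node. All moves are seen by all agents, but the tree has no access to values or to the positions of cuts. Its \emph{size} is its number of nodes.

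In a \emph{GCC protocol} \cite{BCKP}, also a finite tree, an agent cuts or takes one interval from a list of intervals delimited by earlier cuts. Branching depends only on the past choices and on the order of the cuts. We consider GCC protocols that allocate the whole cake.

\subsection{Goals and Guarantees}

A \emph{goal} for agent $i$ is a closed subset $G_i$ of $\{x\in\mathbb R_{\ge0}^n:\sum_jx_j=1\}$. An allocation \emph{meets} it if $(V_i(X_1),\dots,V_i(X_n))\in G_i$. Envy-freeness, proportionality with arbitrary entitlements, and all the bounds on value and envy considered in \cite{GI} are of this form. Let $G=(G_1,\dots,G_n)$.
\begin{itemize}
\item An RW protocol \emph{achieves} $G$ if, for all hungry valuations and with truthful answers, it stops with an allocation meeting every $G_i$.
\item A BC or GCC protocol \emph{guarantees} $G$ if every agent $i$, with any valuation, has a strategy under which the outcome meets $G_i$ however the others play.
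\end{itemize}
The second requirement covers valuations that are not hungry, and opponents who follow no valuation at all.

\section{Cake-Cutting Without Real-Valued Answers}

Section~\ref{sec:equiv} proves the equivalence of the models, and Section~\ref{sec:tower} shows that the conversion must be expensive. The remaining subsections construct the envy-free protocol. Section~\ref{sec:scripts} reduces the task to obedient agents, Section~\ref{sec:tools} provides two tools, Section~\ref{sec:steps} describes the steps of the protocol, and Section~\ref{sec:ef} assembles them.

\subsection{Equivalence to Robertson--Webb Protocols}\label{sec:equiv}

We first show that a guarantee only has to be checked on positive vectors.

\begin{lemma}\label{lem:cert}
Fix a BC protocol and an agent $i$. Suppose each node $u$ carries a set $K_i(u)$ of positive value vectors, that the set at the root contains $(1)$, and that for every $u$ and every $v\in K_i(u)$:
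\begin{enumerate}
\item if $i$ controls $u$, then some choice or proper split leads to a vector in the set of the next node;
\item if another agent controls $u$, then every choice or proper split does so;
\item if $u$ is a leaf, then its allocation meets $G_i$ under $v$.
\end{enumerate}
Then agent $i$ can guarantee $G_i$ with any valuation.
\end{lemma}

\begin{proof}
She keeps her value vector $v$ in the closure of $K_i(u)$. Write $v=\lim v^s$ with $v^s\in K_i(u)$. At her own choose node, some child works for infinitely many $v^s$, and she selects it. At her own cut node, let $\theta_s$ work for $v^s$; she cuts in the proportion given by a limit point of the $\theta_s$. Another agent's choice preserves the invariant by the second condition. Another agent's cut produces some $v[j,\theta]$, which is the limit of proper splits $v^s[j,\theta_s]$ with $\theta_s\to\theta$. At the leaf, $G_i$ is met because it is closed.
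\end{proof}

\begin{theorem}\label{thm:equiv}
For any closed goals $G$ and any integer $q\ge0$, the following are equivalent:
\begin{enumerate}
\item[(a)] some RW protocol that makes at most $q$ cuts achieves $G$;
\item[(b)] some BC protocol with at most $q$ cut nodes on each path guarantees $G$.
\end{enumerate}
The protocol in (b) can be taken to have size at most $\Tow(O(q+\log^*n))$.
\end{theorem}

\begin{proof}
\textbf{From BC to RW:} For each agent $i$, fix a strategy that guarantees $G_i$ when her valuation is length. For hungry $V_i$, the map $F_i(x)=V_i([0,x])$ is an increasing homeomorphism that turns values into lengths. The referee evaluates every $F_i$ at every cut, and shows the $i$-th strategy the image of the play under $F_i$. When that strategy cuts at $y$, she obtains $F_i^{-1}(y)$ with one cut query. Each strategy sees a legal play, so every goal is met.

\textbf{Winning states:} Now assume (a). For a positive vector $v$ with $m$ entries, let $A_i(v)$ be the set of assignments $\{1,\dots,m\}\to\{1,\dots,n\}$ that meet $G_i$ under $v$. A \emph{state} is a tuple $(v^1,\dots,v^n)$ of positive value vectors of equal length. It is \emph{$0$-winning} if $\bigcap_iA_i(v^i)\ne\emptyset$. It is \emph{$(r+1)$-winning} if it is $0$-winning, or if there are $i$, $j$ and $\theta_i\in(0,1)$ such that $(v^k[j,\theta_k])_k$ is $r$-winning for all choices of $\theta_k\in(0,1)$, $k\ne i$.

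We claim that the initial state is $q$-winning. If not, we answer the referee so that after $t$ distinct new cuts the state is not $(q-t)$-winning. Evaluations, and cut queries whose answer is an existing point, are answered from the state. Any other cut query to agent $i$ determines a piece $j$ and a proportion $\theta_i\in(0,1)$. We return the midpoint of that piece and pick the other $\theta_k$ to preserve the invariant. A cut placed by the referee is handled in the same way, at her chosen position, with $i=1$ and $\theta_1=1/2$. All answers so far are always those of hungry valuations that are uniform on each piece. So the referee makes at most $q$ cuts and stops, in a state that is not $0$-winning. This contradicts (a).

\textbf{Types:} Define $\tau_i^0(v)=A_i(v)$ and
\[
\tau_i^{r+1}(v)=\big(A_i(v),E_1,\dots,E_m\big),\qquad
E_j=\{\tau_i^r(v[j,\theta]):0<\theta<1\}.
\]
For fixed $m$ and $r$ there are only finitely many types, and an agent's type depends only on her own values.

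\textbf{Construction:} We build a subtree for each $r$-winning state $(w^1,\dots,w^n)$, starting with the initial state and $r=q$. At its root, $K_k$ is the set of positive $v$ with $\tau_k^r(v)=\tau_k^r(w^k)$.

If the state is $0$-winning, the subtree is a leaf with an assignment from $\bigcap_kA_k(w^k)$. Otherwise take $i,j,\theta_i$ from the definition of winning, and put $\sigma_i=\tau_i^{r-1}(w^i[j,\theta_i])$. Agent $i$ cuts piece $j$. Then each $k\ne i$ in turn chooses an element $\sigma_k$ of the finite set $E_j$ in $\tau_k^r(w^k)$. Fix $\theta_k\in(0,1)$ with $\tau_k^{r-1}(w^k[j,\theta_k])=\sigma_k$. The state $(w^k[j,\theta_k])_k$ is $(r-1)$-winning, and we continue with its subtree.

Every vector in $K_i$ has the same set $E_j$ as $w^i$, so it has a proper split of type $\sigma_i$. After the cut, let $K_i$ consist of the vectors of that type. For $k\ne i$, let $K_k$ consist of all proper splits at $j$ of her previous set until she chooses, and of the vectors of type $\sigma_k$ afterwards. The type of each such split is among her options. Lemma~\ref{lem:cert} now gives (b).

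\textbf{Complexity analysis:} There are at most $q+1$ pieces. The number of $r$-types of an agent on a given number of pieces is therefore at most $T_r$, where $T_0=2^{n^{q+1}}$ and $T_{r+1}=T_02^{(q+1)T_r}\le2^{2^{T_r}}$. The tree has depth at most $nq$, and each node has at most $T_q$ children.
\end{proof}

\begin{corollary}\label{cor:gcc}
RW protocols with a bounded number of cuts achieve exactly the closed goals that BC protocols guarantee, and exactly those that GCC protocols guarantee.
\end{corollary}

\begin{proof}
The simulation by an RW referee applies to GCC protocols too, since each $F_i$ preserves the order of the cuts. To turn a BC protocol into a GCC protocol we use a device from \cite{GI}. Starting from $a_0=1$, each agent $i$ cuts $[0,a_{i-1}]$ at a point $a_i$. The BC protocol is then run on $[a_n,1]$. A choice among $k$ branches is made by cutting $k$ tokens from the unused part of $[0,a_n]$ and letting the agent take one. What is left of $[0,a_n]$ is handed out at the end. An agent who picks $a_i=0$ makes all of this cake empty, and keeps her guarantee.
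\end{proof}

Any two envy-free protocols are strongly envy-equivalent in the sense of \cite{GI}. So Theorem~\ref{thm:equiv} shows that the protocol of \cite{AM} has a strongly envy-equivalent BC protocol, with the same bound on the number of cuts.

\subsection{A Tower of Exponentials Is Necessary}\label{sec:tower}

The next bound applies to all BC protocols, including those that make extra cuts.

\begin{theorem}\label{thm:tower}
For every sufficiently large $n$ there are goals for $n$ agents, each a finite union of rational polytopes, that an RW protocol achieves with $n-4$ cuts and $n-4$ evaluations, but that no BC protocol of size less than $\Tow(n-6)$ guarantees.
\end{theorem}

\begin{proof}
We construct many tuples of goals, no two of which are guaranteed by the same small tree.

\textbf{Construction:} Put $r=n-4$. Let $\mathcal H_0=\{1,2,3,4\}$, and let $\mathcal H_{b+1}$ consist of the subsets of $\mathcal H_b$ of size $\lfloor|\mathcal H_b|/2\rfloor$. The sizes are $4,6,20,\dots$, and the bound $\binom k{\lfloor k/2\rfloor}\ge2^k/(k+1)$ gives $|\mathcal H_b|\ge3\Tow(b)$ by induction. Put $h=|\mathcal H_r|$ and $W=10h$.

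A \emph{chain} is a sequence $(y_r,\dots,y_b)$ with $y_r\in\mathcal H_r$ in which each later term belongs to its predecessor. Number the chains $c$ with $b\ge1$ as $N(c)=1,\dots,C$, and define the \emph{code} of $c$ to be $2^{-2hWN(c)}$.

For each $z\in\mathcal H_b$ with $1\le b\le r$, fix a surjection $e_z:\mathbb Z/h\mathbb Z\to z$. A number $v\in[0,1]$ \emph{selects} $z'\in z$ if $v\le2^{-2hW(C+1)}$, or if $2^{-(k+1)W}\le v\le2^{-kW}$ for an integer $k\ge0$ with $e_z(k)=z'$. Every number selects some element of $z$.

Write $Y_b=X_{4+b}$. For $x\in\mathcal H_r$, the goals $G^x$ are as follows.
\begin{itemize}
\item Agent 1 requires a chain $(x_r,\dots,x_0)$ with $x_r=x$ such that $V_1(Y_b)$ selects $x_{b-1}\in x_b$ for all $b\ge1$, and $V_1(X_k)=0$ for all $k\in\{1,2,3,4\}\setminus\{x_0\}$.
\item Agent 2 requires a chain $(y_r,\dots,y_0)$ with $y_r=x$ such that $V_2(Y_b)$ is the code of $(y_r,\dots,y_b)$ for all $b\ge1$, and $V_2(X_{y_0})\ge1/2$.
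\item The other agents accept everything.
\end{itemize}
These sets are finite unions of rational polytopes.

An RW referee builds one chain for both agents. For $b=r,\dots,1$, agent 2 cuts off an interval $Y_b$ worth the code of $(x_r,\dots,x_b)$. Agent 1 evaluates it, and $x_{b-1}$ is any element selected by her answer. The rest of the cake becomes $X_{x_0}$. The codes sum to less than $1/2$, so this achieves $G^x$.

\textbf{Counting:} There are $(sn)^{O(s^2)}$ BC protocols of size less than $s$, since it suffices to list each node's parent and its instruction or assignment. For $s=\Tow(r-2)$ and large $r$, this is less than $2^{2^s}\le h$. If the theorem fails, then one tree of size less than $h$ guarantees both $G^x$ and $G^y$ for some $x\ne y$. We derive a contradiction.

\textbf{Distorting the values:} Given a chain $c=(y_r,\dots,y_b)$ with $y_r=y$ and $b\ge1$, put $x_r=x$. For $t=r,\dots,b$, let $x_{t-1}$ be the first element of $x_t\setminus y_t$ in some fixed order. This is possible because, inductively, $x_t$ and $y_t$ are different sets of equal size. Choose $k(c)\in\{0,\dots,h-1\}$ with $e_{x_b}(k(c))=x_{b-1}$. For other chains put $k(c)=0$.

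Let $\varphi:[0,\infty)\to[0,\infty)$ interpolate linearly between $\varphi(0)=0$ and the values
\[
\varphi\big(2hWN(c)\big)=\big(2hN(c)+k(c)+\tfrac12\big)W,
\]
and have slope $1$ thereafter. All its slopes lie in $[1/2,3/2]$. Hence $f(v)=2^{-\varphi(-\log v)}$, with $f(0)=0$, is an increasing homeomorphism of $[0,1]$ satisfying $f(tv)\ge t^2f(v)$ for $0\le t\le1$.

Play the tree on two copies of the cake, with length as the valuation. On copy 1, agent 1 follows a strategy guaranteeing $G_1^x$. On copy 2, agent 2 follows a strategy guaranteeing $G_2^y$. We make all other moves, so that the two plays follow the same path. We also couple the cuts: when a non-empty piece of copy 2 is split into lengths $u,w$, the corresponding piece of copy 1 is split in the ratio $f(u):f(w)$. By continuity, a cut on either copy can be matched on the other. A piece is empty on one copy exactly when it is empty on the other.

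Let $\ell_1,\ell_2$ denote lengths on the two copies. Passing from a piece to a non-empty part of it multiplies $\ell_1/f(\ell_2)$ by $f(u+w)/(f(u)+f(w))\in[1/2,4]$. There are at most $h$ pieces, so every non-empty bundle $Y$ satisfies
\[
4^{-h}h^{-2}f(\ell_2(Y))\le\ell_1(Y)\le h\,4^hf(\ell_2(Y)).
\]
In particular, $\log\ell_1(Y)$ is within $4h<W/2$ of $\log f(\ell_2(Y))$.

Let $(y_r,\dots,y_0)$ be a chain witnessing agent 2's goal, and let $c=(y_r,\dots,y_b)$ with $b\ge1$. Then $-\log\ell_1(Y_b)/W$ lies strictly between $2hN(c)+k(c)$ and the next integer. So $\ell_1(Y_b)$ selects only $x_{b-1}$ from $x_b$. By downward induction, agent 1's chain is the sequence $(x_r,\dots,x_0)$ defined above. Since $x_0\notin y_1$, we have $x_0\ne y_0$. Thus $X_{y_0}$ has length $0$ on copy 1 and length at least $1/2$ on copy 2, which is impossible.
\end{proof}

\subsection{Converting Scripts to BC Protocols}\label{sec:scripts}

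We now turn to envy-freeness. A \emph{form} of agent $i$ is a rational linear combination of her values for the current pieces. A \emph{script} is a deterministic procedure that issues boundedly many instructions of the following kinds, and then assigns the pieces:
\begin{itemize}
\item \emph{compare}: agent $i$ says whether a given form of hers is non-negative;
\item \emph{cut}: agent $i$ cuts piece $j$ so that her value for the left part equals a given form.
\end{itemize}
The script sees only the yes/no answers. It is \emph{correct} for $G$ if, whenever all agents are hungry and obey it, every cut is interior to its piece and the outcome meets every goal.

\begin{lemma}\label{lem:script}
A correct script yields a BC protocol that guarantees $G$, with one cut node per cut and one choose node, with at most two children, per comparison. If the script runs in time polynomial in $n$, then the instruction and children of a node can be computed from the path to it in polynomial time.
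\end{lemma}

\begin{proof}
Take the tree of all histories that occur with hungry, obedient agents. Let $K_i(u)$ be the set of positive value vectors at $u$ that are consistent with agent $i$ having obeyed on the way to $u$. Values of earlier pieces are sums of current entries, so this set is defined by linear equations and inequalities. It is non-empty because $u$ occurs.

Pick any $v^i\in K_i(u)$, independently for each $i$. Divide the cake into the appropriate number of equal intervals, and spread agent $i$'s values $v^i$ uniformly over them. With these hungry valuations the obedient run reaches $u$. Hence, for every $v\in K_i(u)$, agent $i$'s obedient move at a node she controls is a proper split or an available choice, and at a leaf her goal is met. Moves of other agents impose no condition on her vector. So Lemma~\ref{lem:cert} applies.

The same argument shows that an answer is available at a choose node exactly when it is consistent with some vector in $K_i(u)$. Linear programming decides this in polynomial time, also in the presence of strict inequalities.
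\end{proof}

From now on the agents are hungry and obedient. There will only be polynomially many pieces, so two further operations cost $O(\log n)$ comparisons each.
\begin{itemize}
\item \emph{Estimate}: binary search finds the ratio of two forms of one agent to inverse-polynomial accuracy, if the denominator is positive and the ratio is polynomially bounded.
\item \emph{Mark}: an agent delimits a prefix of a region, read from left to right, whose value is a given feasible form. Binary search locates the piece, and she makes one cut unless the prefix ends at an existing cut. The script thus knows the order of all marks.
\end{itemize}
Throughout, put
\[
\omega=\frac1{100n},\qquad\eps=\omega^{24}.
\]

\subsection{Slices and Subsidies}\label{sec:tools}

The \emph{fraction} of $S\subseteq T$ for agent $i$ is $V_i(S)/V_i(T)$.

\begin{lemma}\label{lem:slice}
From a non-empty region $T$ we can successively remove up to $n$ regions, called \emph{slices}, as follows. Each slice is worth exactly a prescribed form to a prescribed agent. These may be chosen adaptively, provided that the form lies between zero and her value for what remains. For each slice and each remainder, the agents' fractions of $T$ have range at most $\eps$. A slice costs $O(n^2\log^2n)$ cuts, $O(n^2\log^3n)$ comparisons and polynomial time.
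\end{lemma}

\begin{proof}
\textbf{Halving} (after \cite{AG,Az})\textbf{:} Given a region $B$ and an inverse-polynomial $\zeta$, we find a subregion whose fraction is within $\zeta$ of $1/2$ for everyone. Scale so that $V_i(B)=1$. We maintain a partition of $B$ into cells with weights in $[0,1]$, starting from the single cell $B$ with weight $1/2$. A cell is \emph{open} if its weight is neither $0$ nor $1$. Each round starts with at most $n$ open cells and uses non-negative estimates with error at most $\xi$.

For each open cell $C$, estimate every $V_i(C)$ and let every agent mark half of $C$. Split $C$ at a median mark, with the marks weighted by the estimates. Write $M(C)=\sum_iV_i(C)$. For either part, the agents who value it at most half as much as $C$ contribute at least $(M(C)-n\xi)/2$ to $M(C)$. So each part has $M$-value at most $\frac34M(C)+\frac14n\xi$. Both parts inherit the weight of $C$.

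Next, estimate all values of these at most $2n$ parts. Move their weights to a vertex of the polytope of weights in $[0,1]$ that preserve the $n$ estimated weighted sums. At most $n$ cells remain open, and each true weighted sum changes by at most $2n\xi$.

After $t$ rounds, each open cell has $M(C)\le n(3/4)^t+n\xi$. The union of the cells of weight $1$ therefore has fraction within $2nt\xi+n^2((3/4)^t+\xi)$ of $1/2$. This is at most $\zeta$ for suitable $t=O(\log n)$ and inverse-polynomial $\xi$. A round uses $O(n^2)$ marks and estimates. By Cramer's rule, it adds $O(n\log n)$ bits to the common denominator of the weights.

\textbf{One slice:} Let $T'$ be what remains, and let agent $a$ have target $z$. Maintain disjoint regions $A,B\subseteq T'$ with $V_a(A)\le z\le V_a(A\cup B)$, starting from $A=\emptyset$ and $B=T'$. Halve $B$ into $B'$ and $B''$. If $V_a(A\cup B')\ge z$, continue with $(A,B')$, and otherwise with $(A\cup B',B'')$. After $s$ steps, everyone's fraction of $T'$ for $B$ is within $2\zeta$ of $2^{-s}$, and everyone's fraction for $A$ is within $2s\zeta$ of one common number. Agent $a$ completes $A$ to value $z$ by marking a prefix of $B$. The fractions of the result have range at most $2^{-s}+(4s+2)\zeta$. This is at most $\eps/n$ for suitable $s=O(\log n)$ and $\zeta$.

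Finally, a fraction of $T$ is a product of at most $n$ factors in $[0,1]$, each of which has range at most $\eps/n$ over the agents.
\end{proof}

When we ask for slices of given rational fractions, one fixed agent measures all of them. The fractions of the slices and of the remainder are then exact for her, and correct within $\eps$ for everyone.

The second tool is standard; see \cite{HS}. We include the proof since our graph need not be complete.

\begin{lemma}\label{lem:subsidy}
Let $H$ be a bipartite graph on $m$ agents and $m$ items, with rational edge weights $w_{ij}$. Suppose a perfect matching $\mu$ satisfies $w_{ij}\le w_{i\mu(i)}+\alpha$ on all edges. In polynomial time we can find a perfect matching $\nu$ and numbers $p_j\in[0,m\alpha]$ such that every edge has non-negative \emph{slack}
\[
s_{ij}=(w_{i\nu(i)}+p_{\nu(i)})-(w_{ij}+p_j).
\]
If the weights are integers, so are the $p_j$.
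\end{lemma}

\begin{proof}
Subtract from each agent's weights their maximum. All weights are now non-positive, and a maximum-weight perfect matching $\nu$ has weight at least $-m\alpha$. For each edge $ij$, draw an arc $\nu(i)\to j$ of weight $w_{ij}-w_{i\nu(i)}$. By optimality no cycle has positive weight. Let $p_j\ge0$ be the largest weight of a path starting at $j$. Then all slacks are non-negative, and $p_j\le-\sum_iw_{i\nu(i)}\le m\alpha$.
\end{proof}

\subsection{The Steps of the Protocol}\label{sec:steps}

An \emph{instance} consists of $m\le n$ agents, $m$ disjoint bundles $X_j$, a non-empty \emph{residue} $R$ disjoint from them, and a bipartite graph $H$ between the agents and the bundles with a perfect matching $\mu$. To \emph{solve} it is to distribute $R$ among the bundles and find a perfect matching of $H$ under which no agent prefers any of her neighbours in $H$ to her own bundle. Bundles only grow, but they may change hands.

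Put $x_{ij}=V_i(X_j)/V_i(R)$. We call the instance
\begin{itemize}
\item \emph{nearly fair} if $x_{ij}\le x_{i\mu(i)}+\omega^2$ on every edge;
\item \emph{level} if $|x_{ij}-x_{ik}|\le\omega^{20}$ for all edges $ij$ and $ik$;
\item \emph{twisted} if the alternating sum of the $x_{ij}$ around some cycle of $H$ has absolute value at least $\omega^{20}$.
\end{itemize}
Alternating sums do not change when a constant is added to all edges at one agent or at one bundle. So no subsidies can make all the edges of a twisted instance into ties.

If $V_i(X_j\cup R)\le V_i(X_{\mu(i)})$, the edge $ij$ is \emph{dominated}. We may delete it: a solution of the smaller instance gives $i$ at least the present value of $X_{\mu(i)}$, and so solves the original instance too.

Call a step \emph{cheap} if it uses $O(n)$ slices, $O(n^2)$ further marks, estimates and comparisons, and polynomial time.

\begin{lemma}\label{lem:settle}
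Given a nearly fair instance, a cheap step either produces a nearly fair instance with one edge fewer, or produces a level instance with the same graph. Solving the new instance solves the old one. If the given instance is twisted, an edge is deleted.
\end{lemma}

\begin{proof}
If an edge is already dominated, delete it. Otherwise every $x_{ij}-x_{i\mu(i)}$ lies in $[-1,\omega^2]$. Let $w_{ij}$ estimate it within $\eps$, and apply Lemma~\ref{lem:subsidy} with $\alpha=2\omega^2$. Then $\sum_jp_j\le2n^2\omega^2<1/2$.

Put $\rho=\omega^{21}/2$ if some slack is at least $\omega^{21}$, and $\rho=1/2$ otherwise. Add to bundle $j$ a slice of $R$ of fraction $p_j+c$, where $c\ge0$ makes these fractions sum to $1-\rho$. Replace $\mu$ by $\nu$. In units of the old $V_i(R)$, the new residue is within $\eps$ of $\rho$, and $V_i(X_{\nu(i)})-V_i(X_j)$ is within $4\eps$ of $s_{ij}$. The new instance is nearly fair because $4\eps/(\rho-\eps)\le\omega^2$.

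In the first case, an edge of slack at least $\omega^{21}$ is now dominated, and we delete it. In the second case the new instance is level, because $(\omega^{21}+8\eps)/(1/2-\eps)\le\omega^{20}$. Also, the alternating sums of the $w_{ij}$ and of the $s_{ij}$ agree up to sign. So in the second case all alternating sums of the original $x_{ij}$ had absolute value at most $n\omega^{21}+2n\eps<\omega^{20}$.
\end{proof}

Let $D$ be the digraph on the agents with an arc $i\to k$ whenever $i\ne k$ and $i$ is adjacent to $\mu(k)$.

\begin{lemma}\label{lem:split}
If the instance is level and $D$ is not strongly connected, a cheap step reduces it to two nearly fair instances on complementary non-empty sets of agents.
\end{lemma}

\begin{proof}
Let $B$ be a non-empty proper set of agents that no arc enters, and let $A$ be its complement. Add a slice of fraction $1/(2m)$ to each bundle in $\mu(B)$. Take one more slice $R_A$ of fraction $1/(4m)$, and call the remainder $R_B$. The subgraphs induced on $A\cup\mu(A)$ and $B\cup\mu(B)$, with these residues, are nearly fair instances, since $(\omega^{20}+2\eps)/(1/(4m)-\eps)\le\omega^2$.

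The only other edges $ij$ have $i\in B$ and $j\in\mu(A)$. For these,
\[
V_i(X_{\mu(i)})-V_i(X_j\cup R_A)\ge\big(\tfrac1{4m}-\omega^{20}-2\eps\big)V_i(R)>0.
\]
So solutions of the two instances combine to a solution of the original.
\end{proof}

When $D$ is strongly connected, we aim to make the instance twisted. Any disagreement that is visible at the scale of the residue will do.

\begin{lemma}\label{lem:swap}
Let $m\ge2$ and let $D$ be strongly connected. Suppose that, besides $R$, there are disjoint unallocated regions $Q_1,\dots,Q_m$, possibly empty. Assume that each agent's values for her neighbours, and her values for the $Q_l$, both have range at most $3V_i(R)$. Assume also that for some $l,l'$ the numbers
\[
d_i=\frac{V_i(Q_l)-V_i(Q_{l'})}{V_i(R)}
\]
have range at least $\omega^{18}$. Then a cheap step adds one of the regions to each bundle so that the instance becomes twisted.
\end{lemma}

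\begin{proof}
For each arc of $D$, fix a simple directed cycle through it. Some arc $i\to k$ has $|d_i-d_k|\ge\omega^{18}/n$. Its cycle $i_1\to\dots\to i_s\to i_1$ gives a cycle of $H$ with alternating sum
\[
\sum_t\big(x_{i_{t-1},\mu(i_t)}-x_{i_t,\mu(i_t)}\big),
\]
where indices are taken modulo $s$. The numbers $g_t=d_{i_{t-1}}-d_{i_t}$ sum to zero, so $|g_t-g_u|\ge\omega^{18}/n$ for some $t,u$. Add $Q_l$ and $Q_{l'}$ to bundles $\mu(i_t)$ and $\mu(i_u)$, in either order, and add the other regions to the other bundles in order of index. The two resulting alternating sums differ by $g_t-g_u$. So one has absolute value at least $\omega^{18}/(2n)$.

To find a good placement, estimate $x_{ij}-x_{i\mu(i)}$ on all edges, and all $(V_i(Q_k)-V_i(Q_1))/V_i(R)$, within $\eps$. This determines every alternating sum, under every placement, within $4n\eps$. Try the polynomially many cycles and placements of the above form, and take the largest absolute estimate. Its true absolute value is at least $\omega^{18}/(2n)-8n\eps\ge\omega^{20}$.
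\end{proof}

The difficulty is that the agents' disagreement may be arbitrarily small compared with $R$. No bounded number of approximate halvings brings the residue down to its scale. The next lemma gets there directly, by having each agent mark a multiple of her own error.

\begin{lemma}\label{lem:rescale}
Suppose the instance is level, $m\ge2$ and $D$ is strongly connected. A cheap step either solves it, or allocates part of $R$ so that it becomes nearly fair and twisted.
\end{lemma}

\begin{proof}
\textbf{Creating exact ties:} The graph $H$ is connected. Root a spanning tree at a bundle, and add to that bundle a slice of $R$ of fraction $1/(4m)$. Proceed down the tree. When agent $i$ has parent $j$ and child $k$, add to $X_k$ a slice that makes $V_i(X_k)=V_i(X_j)$.

For agent $i$, the fraction of this slice differs by at most $\omega^{20}$ from that of the slice given to $j$. Inductively, all slices have fraction within $m(\omega^{20}+\eps)$ of $1/(4m)$ for everyone. So all targets are feasible, and the remainder $L$ has fraction at least $1/2$. Each agent now values her neighbours \emph{in the tree} exactly equally.

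Fix an agent $a$, who will measure all further slices. Slice $L$ into $P_1,\dots,P_m$, of exactly equal value to $a$. Let $\delta_i$ be the larger of two ranges: that of agent $i$'s values for her neighbours in $H$, and that of her values for the $P_l$. Comparisons identify $\delta_i$ as a form and tell us whether it is zero. The bounds above give
\[
\delta_i\le\omega^{19}V_i(R),\qquad V_i(P_l)\ge\omega V_i(R).
\]
If every $\delta_i$ is zero, adding one $P_l$ to each bundle solves the instance. Assume otherwise.

\textbf{Changing scale:} In every $P_l$, every agent $i$ marks a prefix worth $\omega^{-4}\delta_i$. Take the longest marked prefix of each $P_l$. Agent $a$ identifies the most valuable of these $m$ prefixes and extends the others to the same value. She can do so because she values the $P_l$ equally. Call the resulting non-empty prefixes $S_l$. Let $S_{l^*}$ be the one she identified, and let $b$ be an agent whose mark ends it. Then
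\begin{equation}\label{eq:scale}
V_a(S_1)=\dots=V_a(S_m),\qquad
\delta_i\le\omega^4V_i(S_l)\ \text{ for all }i,l,\qquad
\delta_b=\omega^4V_b(S_{l^*}).
\end{equation}

We will hold back regions $T_l\subseteq S_l$ as a new residue $R'=\bigcup_lT_l$, and add the regions $P_l\setminus T_l$ to distinct bundles. At least one $T_l$ will be all of $S_l$, so $\delta_i\le\omega^4V_i(R')$. Suppose bundle $\mu(i)$ receives $P_k\setminus T_k$ and a neighbour $j$ of $i$ receives $P_l\setminus T_l$. Then afterwards
\begin{equation}\label{eq:hold}
\Big|V_i(X_j)-V_i(X_{\mu(i)})-\big(V_i(T_k)-V_i(T_l)\big)\Big|\le2\omega^4V_i(R').
\end{equation}
We have no control over how the agents other than $a$ compare the small regions $S_l$. Let $\kappa=\max_{i,l,l'}V_i(S_l)/V_i(S_{l'})$. Comparisons tell us which of three cases holds.

\textbf{Case 1: $\kappa<1+\omega^5$.} Put $T_l=S_l$ and $Q_l=P_l\setminus S_l$. In this case we measure each agent's values in units of $V_i(R')$. Her values for the $S_l$ have range at most $\omega^5$, so by \eqref{eq:hold} every placement of the $Q_l$ is nearly fair. Agent $a$ values the $Q_l$ equally. If some agent's values for them have range at least $\omega^{18}$, then Lemma~\ref{lem:swap} finishes the proof.

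Otherwise, agent $b$'s values for the $P_l$ have range at most $\omega^5+\omega^{18}$. But \eqref{eq:scale} and $\kappa<2$ give $\delta_b\ge\omega^4/(2n)=50\omega^5$. So $\delta_b$ is the range of her values for her neighbours. Subtract from each agent's bundle values her common value for her tree neighbours. All tree edges now have value zero, and some other edge at $b$ has absolute value at least $25\omega^5$. That edge closes a cycle in the tree whose alternating sum has the same absolute value. Any placement of the $Q_l$ changes this sum by at most $n\omega^{18}$, so the resulting instance is twisted.

\medskip
In the other two cases we first reach the following situation, with residue $R'$:
\begin{itemize}
\item[$(*)$] Every edge satisfies $x_{ij}\le x_{i\mu(i)}+\omega^3$, and we know a region $S\subseteq R'$ whose fractions have range at least $\omega^{14}$.
\end{itemize}

\textbf{Case 2: $\kappa\ge\omega^{-8}$.} After renumbering, $V_c(S_2)\le\omega^8V_c(S_1)$ for some agent $c\ne a$. Let $T_1$ be a slice of $S_1$ of fraction $\omega^4$, let $T_2=S_2$, and let the other $T_l$ be empty. Then
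\[
V_a(T_1)\le\omega^4V_a(R'),\qquad V_c(T_2)\le2\omega^4V_c(R').
\]
Give $P_1\setminus T_1$ to $\mu(a)$ and $P_2\setminus T_2$ to $\mu(c)$, and place the other $P_l$ arbitrarily. By \eqref{eq:hold}, $(*)$ holds with $S=T_1$.

\textbf{Case 3: $1+\omega^5\le\kappa<\omega^{-8}$.} Here we apply the subsidy lemma to logarithms. Put $\beta=1+\omega^4$. Binary search finds polynomially bounded integers $w_{il}$ with
\[
\beta^{-w_{il}}\le V_i(S_l)/V_i(S_1)<\beta^{1-w_{il}}.
\]
Apply Lemma~\ref{lem:subsidy} to the complete bipartite graph between the agents and the $S_l$, with $\alpha$ the range of the weights. Shift the integers $p_l$ so that the least is zero, and put $f_l=\beta^{-p_l}$. Then $\max_lf_l=1$, and
\[
f_{\nu(i)}V_i(S_{\nu(i)})\le\beta f_lV_i(S_l)\qquad\text{for all }i,l.
\]
Taking an agent with $f_{\nu(i)}=1$ shows that every $f_l\ge\omega^8/2$.

Let $T_l$ be a slice of $S_l$ of fraction $f_l$. Each $V_i(T_l)$ equals $f_lV_i(S_l)$ up to relative error $2\omega^{16}$. Hence $V_i(T_{\nu(i)})\le(1+2\omega^4)V_i(T_l)$ for all $l$. Give $P_{\nu(i)}\setminus T_{\nu(i)}$ to bundle $\mu(i)$. By \eqref{eq:hold}, the first part of $(*)$ holds.

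For the second part, write $t_{il}=V_i(T_l)/V_i(R')$, and take $c,l,l'$ with $V_c(S_l)\ge(1+\omega^5)V_c(S_{l'})$. Then
\[
\frac{t_{cl}}{t_{al}}\ge\Big(1+\frac{\omega^5}2\Big)\frac{t_{cl'}}{t_{al'}},
\]
so one of these two ratios differs from $1$ by at least $\omega^5/5$. Every $t_{ak}$ is at least $\omega^8/(2n)$. So the fractions of $T_l$ or of $T_{l'}$ have range at least $\omega^{13}/(10n)=10\omega^{14}$. Estimates within $\eps$ identify a suitable $S$.

\textbf{Finishing from $(*)$:} Let $Q_1$ be a slice of $S$ of fraction $\omega^3$, let $Q_2,\dots,Q_m$ be empty, and take $R'\setminus Q_1$ as the residue. The numbers $z_i=V_i(Q_1)/V_i(R')$ are at most $\omega^3+\eps$ and have range at least $\omega^{17}-2\eps\ge\omega^{18}$. The numbers $d_i=z_i/(1-z_i)$ have at least the same range. By \eqref{eq:hold}, the boundedness assumptions of Lemma~\ref{lem:swap} hold too, so that lemma makes the instance twisted. It is nearly fair wherever $Q_1$ is placed, because $(2\omega^3+\eps)/(1-\omega^3-\eps)\le\omega^2$.
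\end{proof}

\subsection{An Envy-Free BC Protocol of Polynomial Length}\label{sec:ef}

\begin{algorithm}[ht]
\caption{Solving a nearly fair instance.\label{alg:solve}}
\While{the instance has more than one agent}{
  Apply Lemma~\ref{lem:settle}\;
  \If{no edge was deleted}{
    \eIf{$D$ is strongly connected}{
      Apply Lemma~\ref{lem:rescale}, and stop if it solves the instance\;
    }{
      Apply Lemma~\ref{lem:split}, solve both instances recursively, and stop\;
    }
  }
}
Add the residue to the only bundle\;
\end{algorithm}

\begin{theorem}\label{thm:ef}
For every $n\ge2$ there is a BC protocol that allocates the whole cake and in which every agent, with any valuation, can guarantee that she envies nobody. Each path contains $O(n^5\log^2n)$ cut nodes and $O(n^5\log^3n)$ choose nodes, and each choose node has at most two children. A deterministic Turing machine, given $n$ and the path to a node, computes that node's instruction or assignment and its children in time polynomial in $n$.
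\end{theorem}

\begin{proof}
\textbf{Construction:} Start with $n$ empty bundles, the complete bipartite graph, any perfect matching, and the whole cake as residue. This instance is nearly fair, and its solutions are envy-free allocations. Run Algorithm~\ref{alg:solve}. By Lemmas~\ref{lem:settle}, \ref{lem:split} and~\ref{lem:rescale}, every pass through the loop starts with a nearly fair instance, and solving the instances it produces solves that instance.

\textbf{Complexity analysis:} A pass deletes an edge, splits the agents, solves its instance, or leaves a twisted instance. In the last case the next pass deletes an edge. Over the whole recursion there are at most $n^2$ deletions, $n-1$ splits and $n$ instances solved directly. So there are $O(n^2)$ cheap steps and $O(n^3)$ slices. By Lemma~\ref{lem:slice}, we have a correct polynomial-time script with the stated numbers of cuts and comparisons. Lemma~\ref{lem:script} turns it into the required BC protocol.
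\end{proof}

The construction in Corollary~\ref{cor:gcc} lengthens this protocol by only a constant factor. So there is also an envy-free GCC protocol of depth $O(n^5\log^3n)$.

\section{Conclusions and Future Work}

\subsection{Conclusion}

For closed goals, bounded deterministic RW protocols, GCC protocols and BC protocols have the same expressive power, and passing from the RW model to the BC model needs no extra cuts. An impossibility result or a lower bound on cuts can therefore be proved for finite trees that never see a number, and it will hold against a referee with unrestricted real computation.

The models differ sharply in efficiency: for some goals, a linear number of real-valued queries corresponds to a tree of tower size. Exact envy-freeness is not such a goal. It can be guaranteed by a game of polynomial length, with efficiently computable rules, in which the players only cut and make binary choices.

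\subsection{Future Work}

\paragraph{Goals with short descriptions}
The goals in Theorem~\ref{thm:tower} are non-convex and have enormous descriptions. We do not know whether RW query complexity and the length of BC protocols with binary choices are polynomially related when each goal is a polytope with a short description.

\paragraph{Shorter envy-free protocols}
We have not optimised Theorem~\ref{thm:ef}. Most of its moves are spent on slicing. It would be interesting to know how few binary choices suffice when the number of cuts is polynomial.

\paragraph{Equilibria}
Our conversions preserve what an agent can guarantee, but need not preserve particular allocations or equilibria. An agent who maximises her value may prefer to give up her protection against envy, as already happens in the Selfridge--Conway protocol \cite{BCKP}. The equilibria of the protocol in Theorem~\ref{thm:ef} remain to be studied.

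\end{document}
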